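\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\T}{\top}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{+}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Lossless convex design of memoryless state feedback under time-varying input delays for two classes of Lyapunov--Krasovskii functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov--Krasovskii tests for a linear plant with a delayed input are linear matrix inequalities (LMIs) when the gain is given, and become bilinear when it is sought. This note shows that the design of memoryless state feedback is exactly convex for two classes of discrete-time functionals. The first consists of the classical functionals, in which the current state, sums of past states and past increments enter through separate nonnegative terms. Some gain is certified by such a functional if and only if an LMI of delay-independent size is feasible, and every solution yields a certified gain without tuning or iteration. Within this class, therefore, the largest delay reachable by design is not increased by sharper summation inequalities, by a lower bound on the delay, or by a linear dynamic controller. The continuous-time design based on the standard three-term functional is exactly convex too. In the second class the delay term is an arbitrary positive definite form in the past increments, and LMIs parametrize all certified gains, also with a state delay and an energy-to-peak bound. The restrictions cannot simply be dropped: with a cross term between current and past states the certified gains can form a disconnected set, and for a general output matrix the static output feedback design is NP-hard.
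\end{abstract}

\noindent\textbf{Keywords:} State feedback; Time-varying delays; Lyapunov--Krasovskii functionals; Dissipativity; Linear matrix inequalities.

\section{Introduction}

For a plant without delay, designing a state feedback is no harder than analysing one. The substitution $Y=KP^{-1}$ turns the Lyapunov inequality into an LMI and loses nothing \citep{Bernussou}. A delay in the input breaks this substitution. A delay-dependent Lyapunov--Krasovskii functional (LKF) has a second matrix that multiplies the closed-loop dynamics, and the usual congruence cannot linearize both products.

This difficulty has been worked around for some twenty-five years. One can restrict the decision matrices and tune scalar parameters \citep{FridmanShaked,Suplin}, or treat the bilinear inequality by local iterations \citep{Moon,ZhangWu,Barreau}. Recent work gives LMIs for controllers that depend on the delay \citep{Wu}, and sufficient conditions based on partial integral equations \citep{Talitckii}. On the analysis side, several classical tests are known to be equivalent to one another \citep{XuLam} or to scaled small-gain conditions \citep{ZhangKnospe}. On the design side, to our knowledge, no exact LMI for a memoryless gain was known even for the simplest delay-dependent test, the one based on Jensen's inequality.

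The gap between analysis and design is the main concern of \citet{AlvesLima}, which is our starting point. They point out that exact convex conditions are missing even for state feedback. They then propose a non-iterative, dissipativity-based static output feedback (SOF) design, and argue that it is almost as strong as the corresponding analysis. Section~\ref{sec:ex} shows that their design can fail on simple plants. Moreover, SOF stabilization is now known to be NP-hard even without delay \citep{Lofberg,Ahmadi,Liu}. This leaves the question of whether the gap can be closed completely for state feedback.

We show that it can, for the two classes of functionals defined in Section~\ref{sec:prelim}. The proof has two ingredients. The first is to replace the Lyapunov matrix $P$ by $G=P^{-1}(A+BK-I)^{\T}$. This linearizes the dissipation inequality whenever the delay is driven by increments of the state and the input. The second is that the terms of a classical functional that involve past states can be removed by changing the gain. Such terms may help to analyse a given gain, but they do not help to find one.

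Theorem~\ref{thm:main} gives the resulting design for the classical functionals. These include the functional of \citet{AlvesLima} when its augmented matrix is block diagonal. Theorem~\ref{thm:incr} treats arbitrary positive definite forms in the past increments. Augmented functionals with general cross terms are not covered, and they can certify larger delays. Proposition~\ref{prop:limits} shows that their certified gains admit no LMI parametrization in general.

Two features of the substitution have precedents. A closed-loop matrix multiplied by an inverse energy matrix appears in port-Hamiltonian design \citep{Prajna}, and gains of the form $HG^{-1}$ appear in slack-variable designs \citep{deOliveira}. Here $G$ is not a slack variable: it replaces $P$, and the substitution is a bijection.

\textbf{Notation.} $\Sp_n$ is the set of symmetric positive definite $n\times n$ matrices, and $\prec$, $\preceq$ refer to the order of symmetric matrices. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_P^2=x^{\T}Px$. A block marked $\star$ follows by symmetry. Tuples of vectors are stacked as columns.

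\section{Problem formulation}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k-d(k)),\qquad y(k)=Cx(k),
\end{equation}
with $x(k)\in\reals^n$ and $u(k)\in\reals^m$. The delay is an unknown integer sequence with $0\le d_m\le d(k)\le d_M$. We write $h=d_M$ and assume $h\ge1$. The control law $u(k)=Kx(k)$ gives
\begin{equation}\label{eq:cl}
x(k+1)=Ax(k)+BKx(k-d(k)).
\end{equation}
The gain is unrestricted unless SOF is mentioned, in which case $K=K_yC$.

The \emph{history} at time $k$ is $(x(k),\dots,x(k-h))$, and the \emph{increment} is $\eta(k)=x(k+1)-x(k)$. A \emph{functional} $V(k)$ is a nonnegative quadratic form in the history, whose coefficients may depend on $d(k)$. It \emph{certifies} $K$ if, along \eqref{eq:cl},
\[
\Delta V(k)=V(k+1)-V(k)<0
\]
for every nonzero history and all admissible $d(k)$ and $d(k+1)$. The closed loop is then exponentially stable, uniformly in the delay sequence.

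\begin{prob}\label{prob}
Given a class of functionals, find LMIs without tuning parameters that are feasible if and only if some member of the class certifies some gain, and from whose solutions such a gain can be computed. We call such a design \emph{lossless} for the class.
\end{prob}

\section{Theoretical preliminaries}\label{sec:prelim}

\subsection{Two classes of functionals}

\begin{defn}
A functional is \emph{decoupled} if
\begin{equation}\label{eq:dec}
V(k)=|x(k)|_P^2+\sum_{i=1}^{r}\Big|\sum_{j=1}^{h}c_{ij}\,x(k-j)\Big|_{Q_i}^2+\sum_{j=1}^{h}|\eta(k-j)|_{Z_j}^2
\end{equation}
for some $r$, matrices $P\succ0$, $Q_i\succeq0$, $Z_j\succeq0$, and scalars $c_{ij}\ge0$. All of these may depend on $d(k)$.
\end{defn}

Single, double and higher sums of terms $|x(l)|_Q^2$ or $|\eta(l)|_Z^2$, over any partition of the delay interval, have this form once equal indices are collected. The functional of \citet{Seuret}, used by \citet{AlvesLima}, is decoupled when its $3n\times3n$ matrix is block diagonal.

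\begin{defn}
A functional is \emph{incremental} if
\begin{equation}\label{eq:inc}
V(k)=|x(k)|_P^2+|\bar\eta(k)|_{W_{d(k)}}^2,\qquad \bar\eta(k)=(\eta(k-1),\dots,\eta(k-h)),
\end{equation}
where $P\in\Sp_n$ is constant and $W_d\in\Sp_{nh}$ for each admissible $d$.
\end{defn}

\subsection{Dissipativity conditions}

We say that $K$ \emph{passes the Jensen test} if there are $P,Z\in\Sp_n$ such that, for all $(x,\chi)\ne0$,
\begin{equation}\label{eq:J}
|x+\eta|_P^2-|x|_P^2+h^2|\eta|_Z^2-|x-\chi|_Z^2<0,\qquad \eta=(A-I)x+BK\chi .
\end{equation}
Here $\chi$ stands for the delayed state. The inequality says that the loop with input $x-\chi$ and output $\eta$ is strictly dissipative, with storage $|x|_P^2$ and supply rate $|x-\chi|_Z^2-h^2|\eta|_Z^2$. It is a scaled form of the small-gain test of \citet{KaoLincoln}. The next fact is standard \citep{Fridman}.

\begin{lem}\label{lem:jensen}
If \eqref{eq:J} holds, then the functional
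\[
V(k)=|x(k)|_P^2+h\sum_{j=1}^h(h+1-j)\,|\eta(k-j)|_Z^2,
\]
which is both decoupled and incremental, certifies $K$ for $0\le d(k)\le h$.
\end{lem}

\begin{proof}
Put $x=x(k)$, $\chi=x(k-d(k))$ and $\Sigma=h\sum_{j=1}^h|\eta(k-j)|_Z^2$. Then
$\Delta V=|x+\eta|_P^2-|x|_P^2+h^2|\eta|_Z^2-\Sigma$, and $|x-\chi|_Z^2\le\Sigma$ by the Cauchy--Schwarz inequality. The form \eqref{eq:J} stays negative definite if its last term is multiplied by $1-\eps$ with $\eps>0$ small. Hence $\Delta V\le-\delta|x|^2-\eps\Sigma$ for some $\delta>0$.
\end{proof}

\subsection{Finsler's lemma and the projection lemma}

\begin{lem}\label{lem:proj}
Let $\Phi(\zeta)$ be a real quadratic form, and let $U_1,U_2$ be matrices acting on $\zeta$.
\begin{enumerate}[(i)]
\item (Finsler) If $\Phi$ is negative definite on $\ker U_1$, then $\Phi(\zeta)-\mu|U_1\zeta|^2$ is negative definite for all large $\mu$.
\item \citep{Gahinet} There is a matrix $\Xi$ for which $\Phi(\zeta)+2(U_1\zeta)^{\T}\Xi\,U_2\zeta$ is negative definite if and only if $\Phi$ is negative definite on $\ker U_1$ and on $\ker U_2$.
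\end{enumerate}
\end{lem}

\section{Main results}

\subsection{A linearizing change of variables}

Fix $F\in\reals^{n\times(n+m)}$ and matrices $L$, $T$, $J$ of compatible sizes. For a gain $K$ put $\cK=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$, and consider the linear map $(x,\theta)\mapsto(x^+,\theta^+)$ given by
\begin{equation}\label{eq:map}
\eta=F\cK x-L\theta,\qquad x^+=x+\eta,\qquad \theta^+=T\theta+J\cK\eta .
\end{equation}
The dimensions of $\theta$ and $\theta^+$ may differ. The map is quadratic in $K$. Nevertheless its dissipation inequality is convex in suitable variables.

\begin{lem}\label{lem:change}
Let $W\succ0$ and $W_+\succ0$. The pairs $(K,P)$ with $P\in\Sp_n$ and
\begin{equation}\label{eq:diss}
|x^+|_P^2+|\theta^+|_{W_+}^2<|x|_P^2+|\theta|_W^2\quad\text{for all }(x,\theta)\ne0
\end{equation}
are in bijection with the matrices $M=\left[\begin{smallmatrix}G\\H\end{smallmatrix}\right]$, $G\in\reals^{n\times n}$, $H\in\reals^{m\times n}$, that satisfy
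\begin{equation}\label{eq:abs}
FM\in\Sp_n,\qquad
\begin{bmatrix}G+G^{\T}+FM&\star\\ JM&-W_+^{-1}\end{bmatrix}
+\begin{bmatrix}L\\T\end{bmatrix}W^{-1}\begin{bmatrix}L\\T\end{bmatrix}^{\T}\prec0 .
\end{equation}
The bijection and its inverse are
\begin{equation}\label{eq:bij}
M=\cK P^{-1}(F\cK)^{\T};\qquad K=HG^{-1},\quad P=G^{-\T}(FM)G^{-1}.
\end{equation}
\end{lem}

\begin{proof}
Write $E_K=F\cK$. If \eqref{eq:diss} holds, then $E_K$ is invertible, because $E_Kx=0$ implies that $(x,0)$ is mapped to $(x,0)$. If \eqref{eq:abs} holds, then $G+G^{\T}\prec0$, so $G$ is invertible.

Let $P\succ0$ and let $E_K$ be invertible. The first formula in \eqref{eq:bij} gives an invertible $G=P^{-1}E_K^{\T}$, together with $H=KG$ and $FM=E_KP^{-1}E_K^{\T}=G^{\T}PG\succ0$. The other two formulas then recover $K$ and $P$. Conversely, let $G$ be invertible and $FM\in\Sp_n$, and define $K$ and $P$ by \eqref{eq:bij}. Then $M=\cK G$ and $FM=E_KG$, so $E_K$ is invertible. By the symmetry of $FM$,
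\[
P^{-1}E_K^{\T}=G(FM)^{-1}(E_KG)^{\T}=G,
\]
so the first formula recovers $M$.

It remains to compare the two inequalities for corresponding $(K,P)$ and $M$. Let $\Psi$ be the matrix of the map \eqref{eq:map}. By Schur complements, \eqref{eq:diss} is equivalent to
\[
\Psi\diag(P^{-1},W^{-1})\Psi^{\T}-\diag(P^{-1},W_+^{-1})\prec0 .
\]
Evaluate the left side at the vector $(p,-q)$, and make the invertible substitution $p=\nu+\cK^{\T}J^{\T}q$. From \eqref{eq:map},
\[
\Psi^{\T}(p,-q)=\big(p+E_K^{\T}\nu,\ -L^{\T}\nu-T^{\T}q\big).
\]
Furthermore,
\[
|p+E_K^{\T}\nu|_{P^{-1}}^2-|p|_{P^{-1}}^2=2p^{\T}G\nu+\nu^{\T}FM\nu
=2\nu^{\T}G\nu+2q^{\T}JM\nu+\nu^{\T}FM\nu .
\]
Adding $|L^{\T}\nu+T^{\T}q|_{W^{-1}}^2-|q|_{W_+^{-1}}^2$ gives the quadratic form of the matrix in \eqref{eq:abs} at $(\nu,q)$.
\end{proof}

The condition $FM\in\Sp_n$ includes the linear equation $FM=(FM)^{\T}$. It is therefore an LMI on a linear subspace of matrices $M$.

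\subsection{Controller design with decoupled functionals}

The next theorem solves Problem~\ref{prob} for the decoupled class. It needs no assumption on $(A,B)$.

\begin{thm}\label{thm:main}
Put $E=A-I$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item There are a gain $K$ and a decoupled functional $V$ such that, for the constant delay $d(k)\equiv h$, one has $\Delta V(k)<0$ for every history with $(x(k),x(k-h))\ne0$.
\item Some gain passes the Jensen test.
\item There are $G\in\reals^{n\times n}$, $H\in\reals^{m\times n}$ and $S\in\Sp_m$ such that
\begin{equation}\label{eq:LMI}
EG+BH\in\Sp_n,\qquad
\begin{bmatrix}G+G^{\T}+EG+BH+BSB^{\T}&\star\\ hH&-S\end{bmatrix}\prec0 .
\end{equation}
\item There are $\Lambda\in\Sp_n$ and $S\in\Sp_m$ such that
\begin{equation}\label{eq:stein}
A\Lambda A^{\T}-\Lambda+EBSB^{\T}E^{\T}-h^{-2}BSB^{\T}\prec0 .
\end{equation}
\end{enumerate}
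The gains $K=HG^{-1}$ obtained from \eqref{eq:LMI} are exactly those that pass the Jensen test. Each of them is certified by a decoupled functional for all delays $0\le d(k)\le h$.
\end{thm}

\begin{proof}
Let $F=[E\ \ B]$. Lemma~\ref{lem:jensen} gives (b)$\Rightarrow$(a).

\emph{(a)$\Rightarrow$(b).} Given $(x,\chi)\ne0$, put $e=(x-\chi)/h$ and take the affine history
\[
x(k-j)=\chi+(h-j)e,\qquad j=0,\dots,h .
\]
All past increments equal $e$, and the current one is $\eta=Ex+BK\chi$. The last sum in \eqref{eq:dec} therefore changes by $|\eta|_{Z_1}^2-|e|_{Z_1}^2$.

Put $c_i=\sum_jc_{ij}\ge0$ and $t_i=\sum_j(h-j)c_{ij}\ge0$. In one step the $i$th inner sum in \eqref{eq:dec} moves from $c_i\chi+t_ie$ to $c_i\chi+(t_i+c_i)e$. Its weighted square changes by
\[
2c_i^2\,\chi^{\T}Q_ie+(2c_it_i+c_i^2)\,|e|_{Q_i}^2\ \ge\ 2c_i^2\,\chi^{\T}Q_ie .
\]
With $Q=h^{-1}\sum_ic_i^2Q_i\succeq0$ and $Z=h^{-2}Z_1\succeq0$, statement (a) thus implies
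\begin{equation}\label{eq:sector}
|x+\eta|_P^2-|x|_P^2+2\chi^{\T}Q(x-\chi)+h^2|\eta|_Z^2-|x-\chi|_Z^2<0
\end{equation}
for all $(x,\chi)\ne0$. Since this is strict, we may add a small multiple of $I$ to $Z$ and assume $Z\succ0$.

Now make the invertible substitution $\tilde\chi=Z^{-1}(Z+Q)\chi$. Expanding the square gives
\[
2\chi^{\T}Q(x-\chi)-|x-\chi|_Z^2=-|x-\tilde\chi|_Z^2+|Q\chi|_{Z^{-1}}^2\ \ge\ -|x-\tilde\chi|_Z^2 .
\]
Also $\eta=Ex+B\tilde K\tilde\chi$ with $\tilde K=K(Z+Q)^{-1}Z$. Hence $\tilde K$ passes the Jensen test.

\emph{(b)$\Rightarrow$(c), with the same gain.} Inequality \eqref{eq:J} is \eqref{eq:diss} for $\theta=x-\chi$, $L=BK$, $T=0$, $J=h[I\ \ 0]$ and $W=W_+=Z$. Lemma~\ref{lem:change}, with $L$ held at this value, gives an invertible $G$ and $H=KG$ such that $FM\in\Sp_n$ and
\[
\begin{bmatrix}G+G^{\T}+FM+BS_0B^{\T}&\star\\ hG&-Z^{-1}\end{bmatrix}\preceq-\delta I,\qquad S_0=KZ^{-1}K^{\T},
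\]
for some $\delta>0$. Multiply by $\diag(I,K)$ on the left and by its transpose on the right. This shows that the block matrix in \eqref{eq:LMI}, with $S_0$ in place of $S$, is at most $-\delta\diag(I,0)$. Taking $S=S_0+\eps I$ adds $\eps\diag(BB^{\T},-I)$, which makes it negative definite for small $\eps>0$.

\emph{(c)$\Rightarrow$(b), with $K=HG^{-1}$.} Condition \eqref{eq:LMI} is \eqref{eq:abs} for $L=B$, $T=0$, $J=h[0\ \ I]$ and $W=W_+=R$, where $R=S^{-1}$. By Lemma~\ref{lem:change} there are $P\succ0$ and $\delta>0$ such that
\begin{equation}\label{eq:input}
|x+\eta|_P^2-|x|_P^2+h^2|K\eta|_R^2-|w|_R^2\le-\delta(|x|^2+|w|^2)
\end{equation}
for all $x,w$ and $\eta=(E+BK)x-Bw$. Put $w=K(x-\chi)$ and $Z=K^{\T}RK+\eps I$. The left side of \eqref{eq:J} is then that of \eqref{eq:input} plus $\eps h^2|\eta|^2-\eps|x-\chi|^2$. Since $\eta$ is linear in $(x,w)$, for small $\eps>0$ the total is at most $-\tfrac\delta2|x|^2-\eps|x-\chi|^2$.

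\emph{(c)$\Leftrightarrow$(d).} Either statement implies that $F$ has full row rank. In (c) this holds because $FM\succ0$. In (d), $F^{\T}\xi=0$ would make the quadratic form of \eqref{eq:stein} vanish at $\xi$. For any $M$ with $FM=\Lambda\in\Sp_n$, the quadratic form of the block matrix in \eqref{eq:LMI} is
\[
\Phi_M(\nu,q)=2\begin{bmatrix}\nu\\hq\end{bmatrix}^{\T}M\nu+\nu^{\T}(\Lambda+BSB^{\T})\nu-q^{\T}Sq .
\]
On the subspace $(\nu,hq)=F^{\T}\xi$ we have $\nu=E^{\T}\xi$ and $q=B^{\T}\xi/h$. Because $\Lambda E^{\T}+E\Lambda+E\Lambda E^{\T}=A\Lambda A^{\T}-\Lambda$, the value of $\Phi_M$ there is the form of \eqref{eq:stein} at $\xi$. This proves (c)$\Rightarrow$(d).

Conversely, assume (d). Choose $M_0$ with $FM_0=\Lambda$, and let the columns of $N$ be a basis of $\ker F$. For $M=M_0+N\Xi$ we still have $FM=\Lambda$, and
\[
\Phi_M(\nu,q)=\Phi_{M_0}(\nu,q)+2\begin{bmatrix}\nu\\hq\end{bmatrix}^{\T}N\,\Xi\,\nu .
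\]
The form $\Phi_{M_0}$ is negative definite on $\{\nu=0\}$, since $S\succ0$. It is also negative definite on $\{N^{\T}(\nu,hq)=0\}$, which is the subspace considered above. Lemma~\ref{lem:proj}(ii) provides $\Xi$ for which \eqref{eq:LMI} holds.

The last two assertions follow from the two implications between (b) and (c), and from Lemma~\ref{lem:jensen}.
\end{proof}

Statement (a) concerns the exact value of $\Delta V$. It is therefore implied by any analysis LMI that bounds the difference of a decoupled functional over all histories and concludes $\Delta V<0$ when $(x(k),x(k-d(k)))\ne0$. The bound may use free weighting matrices, reciprocal convexity \citep{Park}, or Wirtinger-type inequalities \citep{Seuret}. None of these, nor any partition of the delay interval, lets the design reach a larger $d_M$ than \eqref{eq:LMI} does, even if the bilinear problem is solved globally. The same is true of knowing $d_m$, or knowing that the delay is constant. These refinements may still certify additional gains, since the proof replaces $K$ by $\tilde K$.

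The theorem also settles two other controller structures. Choose coordinates in which $A=\diag(A_u,A_s)$ and $B=\left[\begin{smallmatrix}B_u\\B_s\end{smallmatrix}\right]$, where $A_s$ is Schur and all eigenvalues of $A_u$ have modulus at least one. Write $x=(x_u,x_s)$.

\begin{cor}\label{cor:struct}
\begin{enumerate}[(i)]
\item Consider a controller $x_c(k+1)=A_cx_c(k)+B_cy(k)$, $u(k)=C_cx_c(k)+D_cy(k)$ of any order, including zero. If a decoupled functional of $(x,x_c)$ certifies the closed loop, then \eqref{eq:LMI} is feasible.
\item Condition \eqref{eq:LMI} is feasible for $(A,B)$ if and only if it is feasible for $(A_u,B_u)$. If $K_u$ is a gain obtained for the latter pair, then $[K_u\ \ 0]$ passes the Jensen test for $(A,B)$. Hence the design is lossless for SOF whenever $x_u$ is a linear function of $y$.
\end{enumerate}
\end{cor}

\begin{proof}
Suppose that $\Pi$ has full row rank, $\Pi\bar A=A\Pi$ and $\Pi\bar B=B$. If $(\Lambda,S)$ solves \eqref{eq:stein} for $(\bar A,\bar B)$, then $(\Pi\Lambda\Pi^{\T},S)$ solves it for $(A,B)$. The closed loop in (i) has the form \eqref{eq:cl} with
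\[
\bar A=\begin{bmatrix}A&0\\B_cC&A_c\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad \bar K=\begin{bmatrix}D_cC&C_c\end{bmatrix}.
\]
So (i) follows from Theorem~\ref{thm:main} and the choice $\Pi=[I\ \ 0]$. The projection onto $x_u$ gives the ``only if'' part of (ii) in the same way.

For the converse, take \eqref{eq:input} for $(A_u,B_u,K_u)$, and choose $P_s\succ0$ with $A_s^{\T}P_sA_s\prec P_s$. Add $\eps$ times the form
\[
|A_sx_s+B_s(K_ux_u-w)|_{P_s}^2-|x_s|_{P_s}^2,
\]
which is negative definite on $\{x_u=0,\ w=0\}$. By Lemma~\ref{lem:proj}(i), the sum is negative definite for small $\eps>0$. This is \eqref{eq:input} for $(A,B)$ and $[K_u\ \ 0]$, and we saw that \eqref{eq:input} implies the Jensen test.
\end{proof}

For one input the optimal delay bound is explicit. The formula is a Nevanlinna--Pick condition, of the kind used by \citet{Qi} to bound from below the delay margin of dynamic controllers. Here it is the exact limit of the decoupled class, and a memoryless gain attains it.

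\begin{cor}\label{cor:siso}
Let $m=1$, let $(A,B)$ be stabilizable, and let $A$ be unstable with no eigenvalue on the unit circle. Let $\Gamma\succ0$ solve $A_u\Gamma A_u^{\T}-\Gamma=B_uB_u^{\T}$. Then the statements of Theorem~\ref{thm:main} hold if and only if
\begin{equation}\label{eq:closed}
h\,\big\|\Gamma^{-1/2}(A_u-I)\Gamma^{1/2}\big\|<1 .
\end{equation}
\end{cor}

\begin{proof}
By Corollary~\ref{cor:struct}(ii) we may assume $A=A_u$, and by homogeneity $S=h^2$. Put $\Lambda_*=\Gamma-h^2E\Gamma E^{\T}$. Since $E$ commutes with $A$, inequality \eqref{eq:stein} becomes $A(\Lambda_*-\Lambda)A^{\T}\succ\Lambda_*-\Lambda$. As $A^{-1}$ is Schur, this forces $\Lambda_*\succ\Lambda\succ0$. Conversely, if $\Lambda_*\succ0$, take $\Lambda=\Lambda_*-\eps D$ with $ADA^{\T}-D=I$ and $\eps>0$ small. Finally, $\Lambda_*\succ0$ is \eqref{eq:closed}.
\end{proof}

The same bilinear problem arises in continuous time, for $\dot x(t)=Ax(t)+Bu(t-\tau(t))$ with $0\le\tau(t)\le h$. The standard three-term functional is
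\[
|x(t)|_P^2+\int_{t-h}^t|x(s)|_Q^2\,ds+h\int_{-h}^0\!\int_{t+\theta}^t|\dot x(s)|_Z^2\,ds\,d\theta .
\]
For the constant delay $h$, Jensen's inequality turns it into the test
\begin{equation}\label{eq:ct}
2x^{\T}P\xi+|x|_Q^2-|\chi|_Q^2+h^2|\xi|_Z^2-|x-\chi|_Z^2<0,\qquad \xi=Ax+BK\chi,
\end{equation}
for all $(x,\chi)\ne0$. With $Q=0$ this test proves stability for every piecewise continuous delay in $[0,h]$ \citep{Fridman}.

\begin{cor}\label{cor:ct}
Let $h>0$ be real. There exist $K$, $P\succ0$, $Q\succeq0$ and $Z\succeq0$ satisfying \eqref{eq:ct} if and only if there exist $G$, $H$ and $S\in\Sp_m$ such that
\begin{equation}\label{eq:ctLMI}
AG+BH\in\Sp_n,\qquad \begin{bmatrix}G+G^{\T}+BSB^{\T}&\star\\hH&-S\end{bmatrix}\prec0 .
\end{equation}
In that case $K=HG^{-1}$ satisfies \eqref{eq:ct} with $Q=0$ and some $P,Z\succ0$.
\end{cor}

\begin{proof}
Consider the discrete data $(I+\eps A,\ \eps B,\ h/\eps)$, with $h/\eps$ a large integer. Then $\eta=\eps\xi$. If $S/\eps^2$ is used in place of $S$, the block matrix in \eqref{eq:LMI} is congruent to that in \eqref{eq:ctLMI} plus $\eps\diag(AG+BH,0)$. So \eqref{eq:LMI} implies \eqref{eq:ctLMI}, and the converse holds for small $\eps$ with the same $G$ and $H$.

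Next,
\[
|x+\eta|_{P/\eps}^2-|x|_{P/\eps}^2=2x^{\T}P\xi+\eps|\xi|_P^2,\qquad |x|_Q^2-|\chi|_Q^2\ge2\chi^{\T}Q(x-\chi).
\]
Thus \eqref{eq:ct} implies \eqref{eq:sector} for small $\eps$, and hence \eqref{eq:LMI} by the proof of Theorem~\ref{thm:main}. In the other direction, \eqref{eq:LMI} gives \eqref{eq:J} for $K=HG^{-1}$. Dropping the term $\eps|\xi|_P^2$ leaves \eqref{eq:ct} with $Q=0$.
\end{proof}

\subsection{Controller design with incremental functionals}

Cross terms between past increments can increase the reachable delay, as Section~\ref{sec:ex} shows, and they preserve convexity. We allow a state delay, a disturbance $\omega$ and a performance output $z$:
\begin{equation}\label{eq:gen}
\begin{aligned}
x(k+1)&=Ax(k)+A_1x(k-d(k))+Bu(k-d(k))+B_\omega\omega(k),\\
z(k)&=C_z\,(x(k),u(k)).
\end{aligned}
\end{equation}
Put $F=[A+A_1-I\ \ B]$ and $F_1=[A_1\ \ B]$. For $\theta=(\theta_1,\dots,\theta_h)$ with $\theta_j\in\reals^{n+m}$, and $v\in\reals^{n+m}$, define $L_d$, $T$ and $J$ by
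\[
L_d\theta=F_1(\theta_1+\dots+\theta_d),\qquad T\theta=(0,\theta_1,\dots,\theta_{h-1}),\qquad Jv=(v,0,\dots,0).
\]

\begin{thm}\label{thm:incr}
For a gain $K$ and a number $\gamma>0$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item There is an incremental functional \eqref{eq:inc} with two properties. Along \eqref{eq:gen} with $u=Kx$, one has $\Delta V(k)<|\omega(k)|^2$ for all admissible $d(k)$, $d(k+1)$, unless both the history and $\omega(k)$ vanish. Also $|C_z\cK x|^2<\gamma^2|x|_P^2$ for all $x\ne0$.
\item $K=HG^{-1}$ for some $M=\left[\begin{smallmatrix}G\\H\end{smallmatrix}\right]$ and $S_{d_m},\dots,S_{d_M}\in\Sp_{h(n+m)}$ such that
\begin{gather}
FM=(FM)^{\T},\qquad \begin{bmatrix}FM&\star\\C_zM&\gamma^2I\end{bmatrix}\succ0,\label{eq:peak}\\
\begin{bmatrix}G+G^{\T}+FM+B_\omega B_\omega^{\T}&\star\\JM&-S_{d'}\end{bmatrix}
+\begin{bmatrix}L_d\\T\end{bmatrix}S_d\begin{bmatrix}L_d\\T\end{bmatrix}^{\T}\prec0\label{eq:big}
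\end{gather}
for all $d,d'\in\{d_m,\dots,d_M\}$.
\end{enumerate}
\end{thm}

\begin{proof}
As in \citet{Hetel}, we view the loop as a switched system, here in the coordinates $x(k)$ and $\theta_j=\cK\eta(k-j)$. Since $x(k-d)=x(k)-\sum_{j=1}^d\eta(k-j)$, it reads
\begin{equation}\label{eq:lift}
\eta=F\cK x-L_d\theta+B_\omega\omega,\qquad x^+=x+\eta,\qquad \theta^+=T\theta+J\cK\eta .
\end{equation}
We first show that $\theta$ may be treated as a free vector. Any $\theta$ can be written uniquely as $\theta_j=(\eta_j,K\eta_j+\sigma_j)$. True histories form the invariant subspace $\sigma=0$, and $\sigma^+=(0,\sigma_1,\dots,\sigma_{h-1})$.

Suppose that $V$ is as in (a), and regard it as a function of $(x,\eta_1,\dots,\eta_h)$. Along \eqref{eq:lift}, the form $\Delta V-|\omega|^2$ is negative definite on $\{\sigma=0\}$. Add to $V$ the term $\mu\sum_j(h+1-j)|\sigma_j|^2$, whose difference is $-\mu|\sigma|^2$. By Lemma~\ref{lem:proj}(i), one large $\mu$ serves all the finitely many pairs $(d,d')$. We obtain matrices $\hat W_d\succ0$ such that
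\begin{equation}\label{eq:ext}
|x^+|_P^2+|\theta^+|_{\hat W_{d'}}^2<|x|_P^2+|\theta|_{\hat W_d}^2+|\omega|^2\quad\text{for all }(x,\theta,\omega)\ne0 .
\end{equation}
Conversely, restricting \eqref{eq:ext} to $\sigma=0$ gives an incremental functional with the first property in (a) and the same $P$.

Now apply Lemma~\ref{lem:change} with input vector $(\theta,\omega)$, with $[L_d\ \ {-B_\omega}]$ and $[T\ \ 0]$ in place of $L$ and $T$, and with $W=\diag(\hat W_d,I)$ and $W_+=\hat W_{d'}$. The bijection \eqref{eq:bij} does not depend on $(d,d')$. Hence the inequalities \eqref{eq:ext} are equivalent to $FM\in\Sp_n$ and \eqref{eq:big}, for one common $M$ and $S_d=\hat W_d^{-1}$.

Finally, substitute $x=G\xi$ in the second property in (a). It becomes $|C_zM\xi|^2<\gamma^2\xi^{\T}FM\xi$ for all $\xi\ne0$, which is \eqref{eq:peak} by a Schur complement.
\end{proof}

With $B_\omega=0$ and $C_z=0$, the theorem parametrizes all gains certified by incremental functionals. It thus solves Problem~\ref{prob} for that class, with LMIs of size polynomial in $n$, $m$ and $h$. In general, (a) gives exponential stability and, from a zero history, the bound $\sup_k|z(k)|^2\le\gamma^2\sum_k|\omega(k)|^2$. Minimizing $\gamma^2$ jointly over gains and functionals is a semidefinite program.

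\subsection{Limits of convex design}

The continuous image of the solution set of an LMI is connected. \citet{Lee} studies this obstruction in general. It applies as soon as the current state is coupled freely with a past state, as it is in augmented functionals.

\begin{prop}\label{prop:limits}
Let $d_m=d_M=1$.
\begin{enumerate}[(i)]
\item For $A=\diag(2,-2)$ and $B=I$, the gains certified by arbitrary functionals of $(x(k),x(k-1))$ form a nonempty disconnected set.
\item Given rational $A$, $B$, $C$, it is NP-hard to decide whether a decoupled functional certifies some SOF gain.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Lyapunov's theorem, these are the gains for which
\[
(\zeta^2-2\zeta-K_{11})(\zeta^2+2\zeta-K_{22})-K_{12}K_{21}
\]
is a Schur polynomial in $\zeta$. If $K_{12}=0$, two of its roots sum to $2$, so it is not Schur. For $K_{11}=K_{22}=-2$ and $K_{12}=K_{21}=\pm2$ it equals $\zeta^4$. The set thus meets both sides of the hyperplane $K_{12}=0$ and avoids the hyperplane.

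(ii) \citet[Theorem~3]{Liu} gives a polynomial-time reduction from 3-SAT to continuous-time SOF stabilization of integer plants $(A_0,B_0,C)$. Every stabilizable plant produced by it has a stabilizing gain $K_y$ with entries $\pm1$. Take $A=I+\eps A_0$ and $B=\eps B_0$.

If $K=K_yC$ is certified, then \eqref{eq:sector} with $\chi=x$ shows that $A+BK$ is Schur. Hence $A_0+B_0K$ is Hurwitz.

Conversely, let $K=K_yC$ with $K_y$ a stabilizing gain as above, and let $P$ solve $(A_0+B_0K)^{\T}P+P(A_0+B_0K)=-2I$. Use $P/\eps$ and $Z=\mu I$ in \eqref{eq:J}, with $\mu=1+\|PB_0K\|^2$. Writing $\xi=A_0x+B_0K\chi$, the left side is at most
\[
-|x|^2-|x-\chi|^2+\eps|\xi|_P^2+\eps^2\mu|\xi|^2 .
\]
By Cramer's rule, $\log\|P\|$ is bounded by a polynomial in the input length. So this form is negative definite for $\eps=2^{-\ell}$, with $\ell$ a fixed polynomial in that length.
\end{proof}

\section{Numerical examples}\label{sec:ex}

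\emph{A networked loop.} The example of \citet{AlvesLima} is
\[
A=\begin{bmatrix}0.6693&-0.0042\\0.4231&1.0501\end{bmatrix},\qquad B=\begin{bmatrix}0.1647\\0.0960\end{bmatrix}.
\]
The entry $0.4231$ results from sampling their continuous-time model and is misprinted there as $0.04231$. Their tuned state feedback design reaches $d_M=21$, and their analysis of the resulting gain reaches $22$.

The unstable eigenvalue is $\lambda\approx1.045375$, so \eqref{eq:closed} reads $h<1/(\lambda-1)\approx22.04$. The lossless design therefore reaches $22$ directly. Explicitly, let $\ell A=\lambda\ell$ and $\ell B=1$. For the scalar pair $(\lambda,1)$, take $G=-1$, $H=\kappa$ and $S=h\kappa$ in \eqref{eq:LMI}. This shows that $K=-\kappa\ell$ is certified whenever $\lambda-1<\kappa<(\lambda+1)/(2h+1)$. By Corollary~\ref{cor:struct}(i), no decoupled functional certifies $d_M=23$ for any linear time-invariant controller.

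\emph{Two unstable modes.} Let $A=\diag(1.01,1.02)$, $B=[1\ \ 1]^{\T}$ and $C=I$. Then $\Gamma_{ij}=1/(\lambda_i\lambda_j-1)$, where $\lambda_1,\lambda_2$ are the diagonal entries of $A$. With $s=h/100$, condition \eqref{eq:closed} reduces to $3.02\,s<1-2s^2$. So \eqref{eq:LMI} is feasible exactly for $d_M\le27$.

The design of \citet{AlvesLima} is infeasible for this plant, for every delay interval and every value of its parameter $\rho$. To see this, let $(Q,S,R)$ be their supply rate matrices, and let $K_0$ be the gain with all entries equal to $\rho$. By a Schur complement, their second LMI is
\[
Q+SK_0+K_0^{\T}S^{\T}+K_0^{\T}RK_0\prec0 .
\]
The supply rate is then negative along $u=K_0y$, so their LMIs can hold only if $K_0$ is itself stabilizing. For a constant delay $d$, this gain gives the characteristic equation
\[
\zeta^d(\zeta-\lambda_1)(\zeta-\lambda_2)-\rho\,(2\zeta-\lambda_1-\lambda_2)=0 .
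\]
The left side takes opposite values at $\lambda_1$ and $\lambda_2$, so there is an unstable root in $[\lambda_1,\lambda_2]$.

\emph{An oscillator.} Let $A$ be the planar rotation by $\pi/6$, let $B=I$, and let $d(k)\in\{1,2\}$. Identify $\reals^2$ with $\mathbb{C}$, so that $A$ is multiplication by $\lambda=\exp(i\pi/6)$. Put $e=\lambda-1$, so that $|e|^2=2-\sqrt3$. Testing \eqref{eq:stein} on a left eigenvector would give $4|e|^2<1$, which is false. Hence no decoupled functional certifies any gain.

The LMIs of Theorem~\ref{thm:incr} are nevertheless feasible. Let $v$, $a$, $b$ be the input increments at times $k$, $k-1$, $k-2$. Put $f=u(k-d(k))$ and $w=u(k)-f$, so that $w=a$ or $w=a+b$. For $\Omega(a,b)=\tfrac72|a|^2+\re(\bar ab)+2|b|^2$, expansion gives
\[
\Omega(v,a)-\Omega(a,b)=\tfrac{17}4|v|^2-|w-\tfrac12v|^2-
\begin{cases}\tfrac12|v|^2+\tfrac12|a+b|^2+\tfrac32|b|^2,&d(k)=1,\\[2pt] \tfrac12|v+b|^2+\tfrac12|a-b|^2,&d(k)=2.\end{cases}
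\]
Take $K=-\eps\lambda/(1-e/2)$ and $V=\eps|x|^2+\Omega$. Then $v=eu+Kf$ and $|1-e/2|^2=1+\tfrac34|e|^2$, so
\[
\eps\big(|\lambda x+f|^2-|x|^2\big)+\tfrac{17}4|v|^2-|w-\tfrac12v|^2
=\big(\tfrac72|e|^2-1\big)|u|^2-|f|^2+O(\eps)\big(|u|^2+|f|^2\big).
\]
Since $\tfrac72|e|^2<0.94$, we get $\Delta V\le0$ for small $\eps>0$. Equality forces $u=f=0$, then $v=0$, and then $a=b=0$. So the incremental functional $V$ certifies $K$.

\section{Conclusion}

For memoryless state feedback under time-varying input delays, passing from analysis to design costs nothing with decoupled or incremental functionals. In the first class, a single LMI of delay-independent size reaches the delay bound that a global solution of the bilinear problem would reach. In the second, LMIs describe all certified gains. These conditions are exact for the stated classes and are sufficient, but in general not necessary, for stabilizability itself. Whether $H_\infty$ objectives or polytopic uncertainty can be included without loss remains open.

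\end{document}
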